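# Over-the-Air Federated Learning with Retransmissions: Channel Noise Costs No Logarithm at Any Stable Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Over-the-Air Federated Learning (FL), receiver noise enters every model update. Hellström, Fodor and Fischione proposed to reduce it by retransmissions, and bounded the loss of the final model under a static step size. Their convex bound rests on an unproved monotonicity claim. The available last-iterate bounds for stochastic gradient descent multiply its noise term by the logarithm of the number of rounds. In this paper, we prove that the Gaussian channel noise incurs no such factor, for every smooth convex loss, in every dimension, and for every step size bounded away from the stability limit. With exact gradients, the resulting bound is tight up to a constant. For strongly convex losses, it removes the condition number from the channel-noise floor. We also show that the original convex bound fails with stochastic gradients, and give its correct order for small step sizes. Finally, for exact gradients, we select the number of retransmissions so that computation and communication are both order-optimal for the scheme.

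## I. Introduction

Federated Learning lets wireless devices train a common model without sharing their data [2]. Over-the-Air Computation (AirComp) shortens its uplink phase by letting the channel add the simultaneous transmissions [3], [4]. The price is that the server receives a noisy sum. The AirReComp scheme of Hellström, Fodor and Fischione [1] lowers this noise by repeating each transmission $M$ times. Its main results are two bounds on the loss after $n$ rounds, each consisting of a *diminishing term* and a *post-convergence term*.

Both bounds leave room for improvement. For strongly convex losses [1, Prop. 2], the post-convergence term grows linearly with the condition number. For convex losses [1, Prop. 3], it is independent of $n$, but the last step of the proof assumes that the expected loss never increases. Noise can increase it, for instance when training starts at a minimizer.

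This difficulty is familiar from the last iterate of stochastic gradient descent (SGD). Shamir and Zhang [5] bounded the last iterate at the cost of a logarithm, which is necessary for non-smooth losses [6] unless the step sizes are specially scheduled [7]. Building on Zamani and Glineur [8], Liu and Zhou [9] treated smooth convex losses. For a static step $\gamma$, initial distance $r_0$ and noise variance $v$, their bound has order

$$\frac{r_0^2}{\gamma n}+\gamma v\ln n. \tag{1}$$

Grimmer and Shen [10] recently found the exact worst case under a variance bound, and Condat and Richtárik [11] did so for proximal SGD. If only the variance is known, the logarithm must stay. Beretta *et al.* [12] removed it for additive i.i.d. noise and Lipschitz losses in dimension one. We know of no published result that removes it for general smooth convex losses in higher dimension.

Channel noise has more structure than a variance bound, since it is Gaussian and has the same law in every round. To benefit AirReComp, an analysis must exploit this structure at steps as large as $1/L$, because retransmissions save computation by making large steps affordable. Our contributions are the following.

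- We prove that the channel noise contributes $O(\gamma v_z)$ to the final loss, where $v_z$ is its effective variance. The constant depends only on the distance of $\gamma L$ from the stability limit $2$. This is our main result.
- We deduce a strongly convex bound whose channel term is free of the condition number.
- We show that [1, Prop. 3] fails with stochastic gradients. For small steps, we give matching upper and lower bounds in which only the gradient noise carries a logarithm.
- For exact gradients, we give an order-optimal choice of $M$.

Section II describes the system. Section III states and discusses the bounds, Section IV applies them to the choice of $M$, and Section V concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$. The quadratic Wasserstein distance is $W$, so $W^2(\pi,\nu)$ is the least value of $\mathbb E\|X-Y\|^2$ over all couplings of $X\sim\pi$ and $Y\sim\nu$.

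## II. System Model

We use the setting of [1, Sec. IV], with static channels, one local epoch, no normalization and an error-free downlink.

### A. Federated Learning Algorithm

A server and $K$ devices minimize a loss $F:\mathbb R^d\to\mathbb R$. In round $n$, the server broadcasts $\mathbf w_n$ and device $k$ computes an update $\Delta\mathbf w_{n,k}$.

**Assumption 1.** $F$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $\mathbf w^*$. The initial model satisfies $r_0^2:=\mathbb E\|\mathbf w_0-\mathbf w^*\|^2<\infty$.

**Assumption 2.** Given the past, the updates of round $n$ are independent, have mean $\nabla F(\mathbf w_n)$, and have variance at most $\|\boldsymbol\sigma\|^2$.

Assumption 2 follows from [1, Assumption 1] when the common mean is read as $\nabla F(\mathbf w_n)$, as in the proofs there. The case $\boldsymbol\sigma=0$ is that of *exact gradients*.

### B. Over-the-Air Computation Protocol

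Device $k$ has channel $h_k$ and power $p_k$, and the server uses a scaling factor $\eta$. Put $b_k=|h_k|\sqrt{p_k/\eta}$ and $c_1=\sum_kb_k>0$. After $M$ transmissions, the server sets

$$\mathbf w_{n+1}=\mathbf w_n-\frac\beta K\left(\sum_{k=1}^Kb_k\Delta\mathbf w_{n,k}+\sum_{m=1}^M\frac{\operatorname{Re}\mathbf z_{n,m}}{M\sqrt\eta}\right). \tag{2}$$

The vectors $\mathbf z_{n,m}\sim\mathcal{CN}(0,\sigma_z^2I)$, with $\sigma_z>0$, are independent of each other, of the past and of the current updates. Define

$$\gamma=\frac{\beta c_1}{K},\qquad v_g=\frac{\|\boldsymbol\sigma\|^2\sum_kb_k^2}{c_1^2},\qquad v_z=\frac{d\sigma_z^2}{2M\eta c_1^2}.$$

Then (2) becomes

$$\mathbf w_{n+1}=\mathbf w_n-\gamma\big(\nabla F(\mathbf w_n)+\boldsymbol\xi_n+\boldsymbol\zeta_n\big). \tag{3}$$

The *gradient noise* $\boldsymbol\xi_n$ is conditionally centered and has variance at most $v_g$. The *channel noise* is $\boldsymbol\zeta_n\sim\mathcal N(0,(v_z/d)I)$. Our results hold for any fixed power control.

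## III. Convergence Analysis

We bound the loss gap $\mathcal G_n=\mathbb E[F(\mathbf w_n)]-F(\mathbf w^*)$.

### A. Convex loss

In our notation, [1, Prop. 3] asserts, for a subset of the steps $\gamma<1/L$, that

$$\mathcal G_n\le\frac{r_0^2}{2\gamma n}+\frac{\gamma(1+\gamma L)}2(Kv_g+2v_z). \tag{4}$$

Our main result establishes a channel term of this order throughout the stable range.

**Proposition 1.** *For every $\delta\in(0,1]$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Under Assumptions 1 and 2, if $0<\gamma L\le2-\delta$, then for all $n\ge1$ and all $d$,*

$$\mathcal G_n\le C_\delta\left(\frac{r_0^2}{\gamma n}+\gamma v_z+\gamma v_g\ln^{72}(n+2)\right). \tag{5}$$

*Proof:* See Appendix A. ∎

The exponent $72$ comes from the proof and is not optimized. For small steps it can be lowered to $1$, with explicit constants, by combining the methods of [8] and [13].

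**Proposition 2.** *Under Assumptions 1 and 2, if $0<\gamma L\le1$, then for all $n\ge1$,*

$$\mathcal G_n\le\frac{r_0^2}{\gamma n}+1.4\gamma v_z+0.7\gamma v_g+0.35\gamma(v_g+\gamma Lv_z)\ln(1+12\gamma Ln). \tag{6}$$

*Proof:* See Appendix B. ∎

To assess these bounds, let

$$\Psi_n=\frac{r_0^2}{\gamma n}+\gamma v_z+\gamma v_g\ln(1+\gamma Ln).$$

Logarithmic lower bounds for SGD are known [10]–[12]. The following version includes the channel noise.

**Proposition 3.** *Let $1/n\le\gamma L\le1$ and $d\ge2\log_2n+4$. For any $r_0$, $\|\boldsymbol\sigma\|$ and channel parameters, some instance satisfying Assumptions 1 and 2 has $\mathcal G_n\ge\Psi_n/16$.*

*Proof:* See Appendix C. ∎

### B. Strongly-convex loss

Suppose that $F$ is also $\mu$-strongly convex, and put $\kappa=L/\mu$. The post-convergence term of [1, Prop. 2] equals $(1+\kappa)\gamma(Kv_g+2v_z)/4$.

**Proposition 4.** *Let $0<\gamma L\le1$ and $n\ge m:=\lceil1/(\gamma\mu)\rceil$. Put $D_n=\mu(1-\gamma\mu)^{2(n-m)}r_0^2$. Under Assumptions 1 and 2,*

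$$\mathcal G_n\le2C_1\big(D_n+\gamma v_z+\gamma v_g\ln^{72}(m+2)\big),$$

*where $C_1$ is the constant of Proposition 1 for $\delta=1$. Moreover,*

$$\mathcal G_n\le D_n+2.4\gamma v_z+1.7\gamma v_g+0.35\gamma(v_g+\gamma Lv_z)\ln(13+12\kappa).$$

*Proof:* See Appendix D. ∎

### C. Discussion on Propositions 1–4

*1) Channel noise:* Take exact gradients and the parameter range of Proposition 3. The worst-case gap is then $\Theta(r_0^2/(\gamma n)+\gamma v_z)$. At $\gamma=1/L$, the noise term is smaller by a factor of order $\ln n$ than in any bound that uses only the variance.

*2) Gradient noise:* In the range of Proposition 3, suppose also that $\gamma L\ln(1+\gamma Ln)\le1$. Since $1+12x\le(1+x)^4$ for $x\ge1$, Propositions 2 and 3 give

$$\Psi_n/16\le\sup\mathcal G_n\le3\Psi_n.$$

For large steps with $v_g$ comparable to $v_z$, the known bound (1) already has the right order and should be used instead of (5).

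*3) Validity of (4):* Let $n\to\infty$ with $\gamma$, $K$, $v_z$ and $v_g>0$ fixed, and with $d$ of order $\ln n$. The right side of (4) stays bounded, while $\Psi_n\to\infty$. Hence (4) is false under Assumption 2. The instance can be chosen to meet the coordinate-wise variance condition of [1].

*4) Idea of the proof:* The argument of [5] pays the full noise variance once for each dyadic time scale. We compare the laws of the iterates instead. Gaussian noise makes the laws of consecutive iterates much closer than the iterates themselves. As a result, the payment at scale $m$ falls polynomially in $m/n$, and the payments form a geometric series.

## IV. Selecting $M$

As in [1], $N$ rounds cost $(C_t+MC_u)N$, where $C_t$ is the cost of local training and $C_u$ that of one transmission. Fix the power control, assume exact gradients, and write $v_z=v_1/M$.

**Corollary 1.** *For $0<\varepsilon\le Lr_0^2$, the choice*

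$$\gamma=\frac1L,\qquad N=\left\lceil\frac{2C_1Lr_0^2}\varepsilon\right\rceil,\qquad M=\left\lceil\frac{2C_1v_1}{L\varepsilon}\right\rceil$$

*gives $\mathcal G_N\le\varepsilon$ at a cost of order*

$$(C_t+C_u)\frac{Lr_0^2}\varepsilon+C_u\frac{v_1r_0^2}{\varepsilon^2}.$$

*Any choice $(\gamma,M,N)$ in the range of Proposition 3 that guarantees $\mathcal G_N\le\varepsilon$ has a cost of at least this order.*

*Proof:* The first claim follows from (5). For the second, Proposition 3 forces $N\ge r_0^2/(16\gamma\varepsilon)$ and $M\ge\gamma v_1/(16\varepsilon)$. Thus $N\ge Lr_0^2/(16\varepsilon)$ and $MN\ge v_1r_0^2/(256\varepsilon^2)$. Also $MN\ge N$. ∎

This choice does not depend on $C_t/C_u$. A design based on (1) would multiply the second cost term by $\ln N$.

## V. Conclusion

We have shown that the channel noise of AirReComp causes no logarithmic loss in the final model, at any stable step size and in any dimension. Gradient noise does cause such a loss. Three questions remain open.

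- **Mixed noise at large steps.** The best exponent of the logarithm in (5) lies between $1$ and $72$. We have not determined it.
- **Constants.** Our proof gives a very large $C_\delta$, so Corollary 1 is a scaling law rather than a numerical design rule.
- **Fast fading.** The proof uses that the effective step and the noise law are the same in every round.

## Appendix A: Proof of Proposition 1

### A. Preliminaries

Move $\mathbf w^*$ to the origin and replace $F$ by $\gamma(F-F(\mathbf w^*))$. Then $F\ge F(0)=0$, and $g=\nabla F$ is $\ell$-Lipschitz with $\ell=\gamma L\le2-\delta$. Recursion (3) reads

$$X_{j+1}=A(X_j)+\Xi_j+Z_j,\qquad A(x)=x-g(x).$$

Here $Z_j\sim\mathcal N(0,(s_z/d)I)$ and $\mathbb E\|\Xi_j\|^2\le s_g$, where $s_z=\gamma^2v_z$ and $s_g=\gamma^2v_g$. Put $s=s_z+s_g$ and $f_j=\mathbb EF(X_j)$, and let $\pi_j$ be the law of $X_j$. From now on, $k$ and $l$ denote rounds. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\delta$. The goal is

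$$f_n\lesssim r_0^2/n+s_z+s_g\ln^{72}(n+2). \tag{7}$$

We may draw $\Xi_j$ from its conditional law given $X_j$ alone. This preserves all $\pi_j$, the centering and the bound on $\mathbb E\|\Xi_j\|^2$. We therefore assume that $(X_j)$ is a Markov chain, possibly time-inhomogeneous.

For all $x,y$ we have

$$\|A(x)-A(y)\|^2\le\|x-y\|^2-\tfrac\delta2\|g(x)-g(y)\|^2, \tag{8}$$

$$\|g(x)\|^2\le2\ell F(x),\qquad F(y)\le\big(\sqrt{F(x)}+\sqrt{\ell/2}\,\|x-y\|\big)^2, \tag{9}$$

$$\|A(x)-y\|^2\le\|x-y\|^2+2F(x)+2F(y). \tag{10}$$

Inequality (8) follows from cocoercivity, $\|g(x)-g(y)\|^2\le\ell\langle g(x)-g(y),x-y\rangle$ [14, Thm. 2.1.5]. Smoothness and $F\ge0$ give (9). Convexity and (9) give (10).

Cocoercivity with $y=0$ and convexity also give $\|A(x)\|^2\le\|x\|^2-\delta F(x)$. Summing over the rounds yields

$$\sum_{j=0}^nf_j\le(r_0^2+ns)/\delta. \tag{11}$$

We use two standard facts.

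- *Gaussian Poincaré inequality.* If $Z\sim\mathcal N(0,aI)$ and $\psi$ is Lipschitz, then $\operatorname{Var}\psi(Z)\le a\,\mathbb E\|\nabla\psi(Z)\|^2$.
- *Benamou–Brenier bound.* Let $U(t)$, $t\in[0,1]$, be a random Lipschitz path whose starting point and Lipschitz constant are square-integrable. Then

$$W^2\big(\operatorname{law}U(0),\operatorname{law}U(1)\big)\le\int_0^1\mathbb E\big\|\mathbb E[U'(t)\mid U(t)]\big\|^2dt. \tag{12}$$

The second fact follows from [15, Thm. 8.3.1], because the conditional expectation is a velocity field in the continuity equation for the laws of $U(t)$.

### B. Consecutive laws are close

Our first lemma is the key step. It uses the known contraction of variance through a Gaussian channel (see, e.g., [16]), which we derive in the proof. The contraction does not act on means, so we re-center an interpolating path in every round.

**Lemma 1.** *Let $\tilde X_0=x$ be deterministic and $\tilde X_{j+1}=A(\tilde X_j)+Z_j$. Put $a_j=\mathbb E\tilde X_j$ and $e_j=a_{j+1}-a_j$. Then for every integer $\tau\ge0$,*

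$$W^2\big(\operatorname{law}\tilde X_\tau,\operatorname{law}\tilde X_{\tau+1}\big)\le\frac1{\tau+1}\Big(s_z+\sum_{j=0}^\tau\|e_j\|^2\Big).$$

*Proof:* Take one more independent noise vector $Z_{-1}$. For $t\in[0,1]$ define

$$U_0(t)=(1-t)x+t\big(A(x)+Z_{-1}\big),\qquad U_{j+1}(t)=A(U_j(t))+c_j(t)+Z_j.$$

The deterministic vector $c_j(t)$ is chosen so that $\mathbb EU_{j+1}(t)=a_{j+1}+te_{j+1}$. By induction, $c_j(0)=c_j(1)=0$, and $U_j(0)$ and $U_j(1)$ have the laws of $\tilde X_j$ and $\tilde X_{j+1}$. Each path $U_j$ satisfies the hypotheses of (12). Put

$$V_j(t)=\mathbb E[U_j'(t)\mid U_j(t)],\qquad\mathcal E_j=\int_0^1\mathbb E\|V_j(t)\|^2dt.$$

Then $\mathcal E_0\le s_z+\|e_0\|^2$.

Fix $j$ and $t$, and let $Y=A(U_j(t))+c_j(t)$. By (8), $Y$ is $1$-Lipschitz in each of $Z_{-1},\dots,Z_{j-1}$, so it is $\sqrt{j+1}$-Lipschitz in them jointly. For bounded measurable $\varphi$, let $\psi(y)=\mathbb E\varphi(y+Z_j)$. Since $\nabla\psi(y)=(d/s_z)\mathbb E[Z_j\varphi(y+Z_j)]$, Cauchy–Schwarz gives

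$$(s_z/d)\|\nabla\psi(y)\|^2\le\operatorname{Var}\varphi(y+Z_j).$$

The Poincaré inequality and the law of total variance now give

$$\operatorname{Var}\psi(Y)\le(j+1)\big(\operatorname{Var}\varphi(Y+Z_j)-\operatorname{Var}\psi(Y)\big).$$

With $\rho=(j+1)/(j+2)$, this says

$$\operatorname{Var}\psi(Y)\le\rho\operatorname{Var}\varphi(U_{j+1}(t)). \tag{13}$$

For $t>0$, $U_j(t)$ has a density. By the theorems of Rademacher and Fubini, for almost every $t$ we have almost surely

$$U_{j+1}'(t)=\nabla A(U_j(t))U_j'(t)+c_j'(t).$$

Let $G(t)=\nabla A(U_j(t))V_j(t)$, so that $\|G(t)\|\le\|V_j(t)\|$. Average over $Z_j$ and then condition on $U_j(t)$. For each coordinate $i$, this gives

$$\operatorname{Cov}\big(V_{j+1}^{(i)}(t),\varphi(U_{j+1}(t))\big)=\operatorname{Cov}\big(G^{(i)}(t),\psi(Y)\big).$$

Apply Cauchy–Schwarz and (13), take the supremum over $\varphi$ with $\operatorname{Var}\varphi(U_{j+1}(t))\le1$, and sum the squares over $i$. The result is $\operatorname{Var}V_{j+1}(t)\le\rho\operatorname{Var}G(t)$. Since $\mathbb EV_{j+1}(t)=e_{j+1}$,

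$$\mathbb E\|V_{j+1}(t)\|^2\le\|e_{j+1}\|^2+\rho\big(\mathbb E\|V_j(t)\|^2-\|\mathbb EG(t)\|^2\big).$$

Furthermore,

$$\int_0^1\mathbb EG(t)\,dt=\mathbb EA(U_j(1))-\mathbb EA(U_j(0))=e_{j+1}.$$

Integrating over $t$ and using Jensen's inequality, we obtain

$$(j+2)\mathcal E_{j+1}\le(j+1)\mathcal E_j+\|e_{j+1}\|^2.$$

Sum over $j<\tau$ and apply (12). ∎

In Lemmas 2–4, we fix $n$ and a number $B\ge s$ such that $f_j\le B$ for all $n/2\le j\le n$.

**Lemma 2.** *Let $\tau\ge1$ and $n/2+\tau\le k\le n$. Then*

$$\mathbb E\,W^2\big(\operatorname{law}(X_k\mid X_{k-\tau}),\operatorname{law}(X_{k+1}\mid X_{k-\tau})\big)\lesssim B\tau^{-1/3}+\tau s_g.$$

*Proof:* Start the chain of Lemma 1 at $x=X_{k-\tau}$, driven by the same Gaussian vectors as $(X_{k-\tau+j})_j$. The $e_j$ are now conditional means given $x$. By (8) and the centering of $\Xi$,

$$\mathbb E\|\tilde X_j-X_{k-\tau+j}\|^2\le js_g. \tag{14}$$

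Hence (9) gives $\mathbb EF(\tilde X_j)\lesssim B':=B+\tau s_g$ for $j\le\tau$.

We need two estimates on the $e_j$. First, let $I=\{i,\dots,i+p-1\}\subseteq\{0,\dots,\tau\}$. Iterating (10) with $y=\tilde X_i$ gives

$$\mathbb E\Big\|\sum_{j\in I}e_j\Big\|^2\le\mathbb E\|\tilde X_{i+p}-\tilde X_i\|^2\lesssim|I|B'.$$

Second, run two copies of the chain of Lemma 1 with common noise, from $A(x)+Z_{-1}$ and from $x$. Their difference after $j$ steps has conditional mean $e_j$. By (8), the squared increments of this difference sum to at most $(2/\delta)\|Z_{-1}-g(x)\|^2$. Jensen's inequality and (9) then give

$$\sum_{j\ge0}\mathbb E\|e_{j+1}-e_j\|^2\lesssim B.$$

Partition $\{0,\dots,\tau\}$ into intervals with lengths between $p=\lfloor\tau^{1/3}\rfloor$ and $2p$. Separating the average on each interval $I$ gives

$$\sum_{j\in I}\|e_j\|^2\le\frac1{|I|}\Big\|\sum_{j\in I}e_j\Big\|^2+|I|^2\sum_{j\in I}\|e_{j+1}-e_j\|^2.$$

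Therefore $\sum_{j\le\tau}\mathbb E\|e_j\|^2\lesssim\tau B'/p+p^2B\lesssim B'\tau^{2/3}$. Lemma 1, (14) and the triangle inequality for $W$ finish the proof. ∎

### C. Comparing two rounds

Define

$$Q(k,l)=W^2(\pi_k,\pi_l),$$

$$\Delta_\tau(k,l)=Q(k-\tau,l-\tau)-Q(k,l)+4\tau s_g,$$

$$E_\tau(k,l)=B\tau^{-1/3}+\tau^{4/3}\Delta_\tau(k,l).$$

**Lemma 3.** *For all $k,l\ge0$,*

$$Q(k+1,l+1)\le Q(k,l)+2s_g. \tag{15}$$

*If $\tau\ge1$ and $n/2+\tau\le l\le k\le n$, then $\Delta_\tau(k,l)\ge0$ and*

$$Q(k+1,l)-Q(k,l)+2(f_k-f_l)\lesssim E_\tau(k,l). \tag{16}$$

*Proof:* Couple $X_{k-\tau}\sim\pi_{k-\tau}$ and $X'_{l-\tau}\sim\pi_{l-\tau}$ optimally. Run both chains for $\tau$ steps, with common Gaussian noise and conditionally independent gradient noise. Put

$$H_j=X_{k-\tau+j}-X'_{l-\tau+j},\qquad\Gamma=\sum_{j<\tau}\mathbb E\|g(X_{k-\tau+j})-g(X'_{l-\tau+j})\|^2.$$

By (8),

$$Q(k,l)\le\mathbb E\|H_\tau\|^2\le Q(k-\tau,l-\tau)+2\tau s_g-\delta\Gamma/2.$$

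This holds for all $k,l\ge\tau$, and the case $\tau=1$ proves (15). Writing $\Delta=\Delta_\tau(k,l)$, it also gives $\Delta\ge\delta\Gamma/2+2\tau s_g$, and

$$\mathbb E\|H_\tau\|^2\le Q(k,l)+\Delta,\qquad\mathbb E\|H_\tau-H_0\|^2\le2\tau\Gamma+4\tau s_g\lesssim\tau\Delta. \tag{17}$$

Given $(X_{k-\tau},X_k)$, use fresh randomness to draw $\hat X$ according to an optimal coupling of the two conditional laws in Lemma 2. Such couplings can be chosen measurably [17, Cor. 5.22]. Then $\hat X\sim\pi_{k+1}$, and $R=\hat X-X_k$ satisfies

$$\mathbb E\|R\|^2\lesssim B\tau^{-1/3}+\Delta. \tag{18}$$

Given both starting points, the first chain still follows its own Markov law. So $\hat X$ has the conditional law of $X_{k+1}$, and $R+g(X_k)$ has conditional mean zero. In particular, $\mathbb E\langle H_0,R+g(X_k)\rangle=0$. By convexity,

$$\begin{aligned}\mathbb E\langle H_\tau,R\rangle&=\mathbb E\langle X'_l-X_k,g(X_k)\rangle+\mathbb E\langle H_\tau-H_0,R+g(X_k)\rangle\\&\le f_l-f_k+\mathbb E\langle H_\tau-H_0,R+g(X_k)\rangle.\end{aligned}$$

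Expand $Q(k+1,l)\le\mathbb E\|H_\tau+R\|^2$ and apply Young's inequality:

$$\begin{aligned}Q(k+1,l)\le{}&\mathbb E\|H_\tau\|^2+2(f_l-f_k)+2\mathbb E\|R\|^2\\&+(1+\tau^{1/3})\mathbb E\|H_\tau-H_0\|^2+\tau^{-1/3}\mathbb E\|g(X_k)\|^2.\end{aligned}$$

Now (17), (18) and $\mathbb E\|g(X_k)\|^2\le4B$ give (16). ∎

The errors telescope when $k-l$ is fixed. If $l$ ranges over an interval $I$, at most $\tau$ positive $Q$-terms survive, so

$$\sum_{l\in I}E_\tau(l+i,l)\le|I|\big(B\tau^{-1/3}+4\tau^{7/3}s_g\big)+\tau^{7/3}\max_{l\in I}Q(l+i-\tau,l-\tau). \tag{19}$$

### D. Summing over time scales

Let $S_p=\frac1p\sum_{j=n-p+1}^nf_j$, so that $S_1=f_n$.

**Lemma 4.** *If positive integers $m,u$ satisfy $10u^{64}m\le n$ and $u^{72}s_g\le B$, then $S_m-S_{2m}\lesssim B/u$.*

*Proof:* Put $T=u^{64}m$. Iterating (10) with $y=X_l$ gives the crude bound

$$Q(l+i,l)\le\mathbb E\|X_{l+i}-X_l\|^2\le5iB\qquad(n/2\le l\le l+i\le n). \tag{20}$$

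*Step 1: improving (20).* Take $\tau=u^{24}$ and $I=\{n-4T+1,\dots,n-3T\}$, and fix $0\le p<2m$. For $l\in I$ we have $l-\tau\ge n-5T\ge n/2$ and $l+p\le n$, so Lemma 3 applies.

Sum (16) with $k=l+i$ over $0\le i<p$ and $l\in I$. We have $\sum_{l\in I}(f_l-f_{l+i})\le iB$. Together with (19) and (20), this yields

$$\sum_{l\in I}Q(l+p,l)\lesssim m\Big(mB+T\big(Bu^{-8}+u^{56}s_g\big)+u^{56}mB\Big)\lesssim\frac{mTB}{u^8}.$$

Some $l\in I$ thus has $Q(l+p,l)\lesssim mB/u^8$. Propagate this forward by (15) for at most $4T$ steps. Since $Ts_g\le mB/u^8$,

$$Q(l+p,l)\lesssim mB/u^8\qquad(n-3T\le l\le n-p,\ \ 0\le p<2m). \tag{21}$$

*Step 2: comparing suffix averages.* We use the recursion of [5], now with $\tau=u^3$. Let $m\le p<2m$ and $l=n-p$. Sum (16) over $k=l,\dots,n$ and drop $Q(n+1,l)\ge0$ to get

$$(p+1)(S_{p+1}-f_l)\lesssim\sum_{k=l}^nE_\tau(k,l).$$

Since $S_p-S_{p+1}=(S_{p+1}-f_l)/p$, it follows that

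$$S_m-S_{2m}\lesssim\frac1{m^2}\sum_{l=n-2m+1}^{n-m}\ \sum_{k=l}^nE_\tau(k,l).$$

Group the terms by $i=k-l<2m$. Each group is an interval of at most $m$ values of $l$, all with $l-\tau\ge n-3T$. By (19) and (21), each group sums to at most a constant times

$$m(B/u+u^7s_g)+u^7\cdot mB/u^8\lesssim mB/u.$$

There are at most $2m$ groups, which proves the lemma. ∎

We can now prove (7). For $m\le n/10$, apply Lemma 4 with

$$u=\Big\lfloor\min\big\{(n/(10m))^{1/64},\,(B/s_g)^{1/72}\big\}\Big\rfloor\ge1,$$

where $B/0=\infty$. This gives

$$S_m-S_{2m}\lesssim B\big((m/n)^{1/64}+(s_g/B)^{1/72}\big).$$

Let $0<\epsilon\le1/10$, and let $m_*$ be the smallest of $1,2,4,\dots$ that exceeds $\epsilon n$. Sum over the powers of two below $m_*$, and bound $S_{m_*}$ by (11). For some $C'$ depending only on $\delta$,

$$f_n\le\frac{r_0^2+ns}{\delta\epsilon n}+C'B\Big(\epsilon^{1/64}+(s_g/B)^{1/72}\ln(n+2)\Big). \tag{22}$$

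Fix $\epsilon$ so that $C'\epsilon^{1/64}\le1/8$, and choose

$$B=\max_{n/2\le j\le n}f_j+s+\big(8C'\ln(n+2)\big)^{72}s_g.$$

The last term of (22) is then at most $B/4$. Let $\Theta_n=\max_{1\le j\le n}jf_j$, which is finite by (11). Since $n\max_{n/2\le j\le n}f_j\le2\Theta_n$, we obtain for every $n\ge1$

$$nf_n\le\tfrac12\Theta_n+C''\big(r_0^2+ns_z+ns_g\ln^{72}(n+2)\big),$$

with $C''$ depending only on $\delta$. The right side is nondecreasing in $n$, so it also bounds $\Theta_n$. Subtracting $\Theta_n/2$ proves (7), and dividing by $\gamma$ gives (5). ∎

## Appendix B: Proof of Proposition 2

Keep the normalization of Appendix A, now with $\ell\le1$. Let $\mathsf h$ denote differential entropy. We use two published facts about laws with finite second moments.

- If $\mathsf h(\nu)$ is finite and $\pi'=\pi*\mathcal N(0,aI)$, then $W^2(\pi',\nu)\le W^2(\pi,\nu)+a(\mathsf h(\pi')-\mathsf h(\nu))$ [13, Lemma 5].
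- If $(X,Y)$ is an optimal coupling of two laws with finite entropy, then the entropy of $(1-t)X+tY$ is concave in $t\in[0,1]$ [18].

By the second fact, the free energy $J(\nu)=\mathbb E_\nu F-\frac{s_z}{2d}\mathsf h(\nu)$ is convex along these interpolations.

Let $\rho_0=\pi_0$, and let $\rho_{j+1}$ be the law of $A(X_j)+Z_j$. The noise $\Xi_j$ is centered given this vector, so $W^2(\pi_j,\nu)\le W^2(\rho_j,\nu)+s_g$ for all $j$. Since $\ell\le1$, convexity and smoothness give

$$\|A(x)-y\|^2\le\|x-y\|^2-2F(A(x))+2F(y),\qquad\mathbb EF(y+Z_j)\le F(y)+\ell s_z/2.$$

Combining these with the first fact, as in [13], yields

$$2\big(J(\rho_{j+1})-J(\nu)\big)\le W^2(\rho_j,\nu)-W^2(\rho_{j+1},\nu)+s_g+\ell s_z. \tag{23}$$

Let $\mathcal C$ be the set of laws with finite entropy and second moment at most $\bar r^2=r_0^2+ns$. It contains $\rho_1,\dots,\rho_n$. It is closed under the interpolations above and under scaling by $\theta=1/6$.

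We use the moving comparator of [8]. Set $q_n=\theta/\ell$, and define $q_j>1$ for $j<n$ by $(q_j-1)^2=q_jq_{j+1}$. Then $1<q_j-q_{j+1}<2$ and $2/q_j\le\ln(q_j/q_{j+1})$. Hence

$$q_0\ge n,\qquad\sum_{j<n}\frac1{q_j}\le\frac\Lambda2,\qquad\Lambda:=\ln(1+12\ell n).$$

Define $\Phi_j(\nu)=J(\nu)+W^2(\rho_j,\nu)/(2q_j)$. Entropy is bounded above on $\mathcal C$, so for any $\epsilon>0$ we can pick $\nu_0\in\mathcal C$ with $\Phi_0(\nu_0)\le\inf_{\mathcal C}\Phi_0+\epsilon$.

Let $\nu_{j+1}$ be the interpolation from $\nu_j$ to $\rho_{j+1}$ at $t=1/q_j$. Then $W(\rho_{j+1},\nu_{j+1})\le(1-t)W(\rho_{j+1},\nu_j)$ and $(1-t)^2/q_{j+1}=t$. Convexity of $J$ and (23) give

$$\Phi_{j+1}(\nu_{j+1})\le\Phi_j(\nu_j)+\frac{s_g+\ell s_z}{2q_j}.$$

Compare $\nu_0$ with the image of $\nu_n$ under $x\mapsto\theta x$. Since $F(\theta x)\le\theta F(x)$, and this scaling lowers the entropy by $d\ln6$,

$$\Phi_0(\nu_0)\le\epsilon+J(\nu_n)-(1-\theta)\mathbb E_{\nu_n}F+\frac{s_z\ln6}2+\frac{(r_0+\theta\bar r)^2}{2n}.$$

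Summing the recursion, the term $J(\nu_n)$ cancels and leaves

$$(1-\theta)\mathbb E_{\nu_n}F+\frac\ell{2\theta}W^2(\rho_n,\nu_n)\le\epsilon+\frac{s_z\ln6}2+\frac{(r_0+\theta\bar r)^2}{2n}+\frac{(s_g+\ell s_z)\Lambda}4.$$

By (9) and Cauchy–Schwarz, $\mathbb E_{\rho_n}F$ is at most $\frac1{1-\theta}+\theta=\frac{41}{30}$ times the left side. Finally, $f_n\le\mathbb E_{\rho_n}F+s_g/2$ and $(r_0+\theta\bar r)^2\le(49r_0^2+7ns)/36$. Letting $\epsilon\to0$ gives

$$f_n\le r_0^2/n+1.4s_z+0.7s_g+0.35(s_g+\ell s_z)\Lambda,$$

which is (6) after division by $\gamma$. ∎

## Appendix C: Proof of Proposition 3

We return to the original scaling and use Huber functions, as in [19]. Take orthonormal vectors $\mathbf u_i$ for $-1\le i\le\lfloor\log_2n\rfloor$. Let $\Pi$ project onto their orthogonal complement, which has dimension at least $d/2$. Set $\mathbf w_0=r_0\mathbf u_{-1}$ and

$$F(\mathbf w)=\sum_i\phi_i(\mathbf u_i^T\mathbf w)+\frac L2\|\Pi\mathbf w\|^2,\qquad\phi_i(x)=\max_{|y|\le\lambda_i}\Big(xy-\frac{y^2}{2L}\Big).$$

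Assumption 1 holds with $\mathbf w^*=0$, and $|\phi_i'|\le\lambda_i$.

For $i\ge0$, let block $i$ consist of the rounds $j\ge0$ with $2^i\le n-j<2^{i+1}$. In these rounds, each device's gradient error is an independent $\mathcal N(0,\|\boldsymbol\sigma\|^2)$ multiple of $\mathbf u_i$. If $d$ is a power of two and the $\mathbf u_i$ are normalized Hadamard columns, every coordinate has variance $\|\boldsymbol\sigma\|^2/d$ in every round, as [1] requires.

Suppose block $i$ has $n_i$ rounds and begins at round $n-m_i$. Let $\chi$ be the sign of the total gradient noise that it adds to $\mathbf u_i^T\mathbf w$. This sign is centered and independent of $\mathbf w_{n-m_i}$ and of the channel noise. Hence

$$\mathbb E[\chi\,\mathbf u_i^T\mathbf w_n]\ge\alpha_i-\gamma\lambda_im_i,\qquad\alpha_i=\gamma\sqrt{2n_iv_g/\pi}.$$

Choose $\lambda_i=\alpha_i/(2\gamma m_i+1/L)$. Taking $y=\chi\lambda_i$ in the definition of $\phi_i$ gives

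$$\mathbb E\phi_i(\mathbf u_i^T\mathbf w_n)\ge\frac{\alpha_i^2}{4\gamma m_i+2/L}.$$

Every round $j$ of block $i$ has $m_i\le2(n-j)$. The blocks together therefore contribute at least

$$\frac2\pi\sum_{m=1}^n\frac{\gamma^2v_g}{8\gamma m+2/L}\ge\frac{\gamma v_g}{4\pi}\ln\Big(1+\frac45\gamma Ln\Big)\ge\frac{\gamma v_g}{16}\ln(1+\gamma Ln).$$

For $i=-1$, the same argument with $\chi=1$, $\alpha_{-1}=r_0$ and $m_{-1}=n$ gives at least $r_0^2/(6\gamma n)$. The quadratic part contributes at least

$$\frac{L\gamma^2v_z}4\sum_{m<n}(1-\gamma L)^{2m}\ge\frac{1-e^{-2}}8\gamma v_z\ge\frac{\gamma v_z}{10}.$$

Adding the three contributions proves the claim. ∎

## Appendix D: Proof of Proposition 4

For $\gamma\le1/L$, the map $\mathbf w\mapsto\mathbf w-\gamma\nabla F(\mathbf w)$ is $(1-\gamma\mu)$-Lipschitz. Since the noise is centered,

$$\mathbb E\|\mathbf w_{n-m}-\mathbf w^*\|^2\le(1-\gamma\mu)^{2(n-m)}r_0^2+\gamma(v_g+v_z)/\mu.$$

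Apply Propositions 1 and 2 to the last $m$ rounds, with $\mathbf w_{n-m}$ as the initial model. Because $1/(\gamma m)\le\mu$, the term $r_0^2/(\gamma n)$ in each is replaced by at most $D_n+\gamma(v_g+v_z)$. Both bounds follow. ∎

## References

[1] H. Hellström, V. Fodor, and C. Fischione, "Over-the-air federated learning with retransmissions (extended version)," arXiv:2111.10267, 2021. Statement numbers refer to this version.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[4] T. Sery and K. Cohen, "On analog gradient descent learning over multiple access fading channels," *IEEE Trans. Signal Process.*, 2020.

[5] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

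[6] N. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," *COLT*, 2019.

[7] P. Jain, D. Nagaraj, and P. Netrapalli, "Making the last iterate of SGD information theoretically optimal," *COLT*, 2019.

[8] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

[9] Z. Liu and Z. Zhou, "Revisiting the last-iterate convergence of stochastic gradient methods," *ICLR*, 2024.

[10] B. Grimmer and Q. Shen, "Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization," arXiv:2610.42048, 2026.

[11] L. Condat and P. Richtárik, "Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent," arXiv:2611.32428, 2026.

[12] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, "New bounds for the last iterate of the stochastic subgradient method," arXiv:2606.24879, 2026.

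[13] A. Durmus, S. Majewski, and B. Miasojedow, "Analysis of Langevin Monte Carlo via convex optimization," *J. Mach. Learn. Res.*, 2019; arXiv:1802.09188.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[16] B. Klartag and O. Ordentlich, "The strong data processing inequality under the heat flow," *IEEE Trans. Inf. Theory*, 2025.

[17] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[18] R. McCann, "A convexity principle for interacting gases," *Adv. Math.*, 1997.

[19] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, 2014.
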